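\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tw}{\mathsf{tw}}
\newcommand{\pw}{\mathsf{pw}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ucqneq}{\ensuremath{\mathrm{UCQ}^{\neq}}}
\DeclareMathOperator{\dom}{dom}

\title{Tractable Lineages at Almost Linear Treewidth:\\
Monotone First-Order Queries in Arity Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic query evaluation is tractable on instances of bounded treewidth.
On graphs, this condition cannot be relaxed: a single union of conjunctive
queries with disequalities (\ucqneq) is \#P-hard, under randomized reductions,
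on every efficiently constructible family of unbounded treewidth. Amarilli,
Bourhis and Senellart, who proved the first dichotomies of this kind, asked
what happens in higher arity.

We show that bounded treewidth is then no longer necessary for monotone
first-order queries. We construct a family of instances of one ternary
relation, with treewidth $\Omega(N/(\log^* N)^3)$ for $N$ facts, on which
\emph{every} fixed monotone first-order query has a d-DNNF lineage computable
in time $O(N\log N)$. In particular, probability evaluation is in polynomial
time for every \ucqneq. From arity four on, each monotone MSO query is
tractable on some family of linear treewidth, which depends on the query. By
contrast, the dichotomy on OBDD size extends to every finite signature: a fixed
\ucqneq{} needs OBDDs and structured d-DNNFs exponential in a power of the
treewidth, on all instances of large enough treewidth.
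\end{abstract}

\section{Introduction}

A tuple-independent database is a relational instance whose facts are present
independently, each with a given probability. Computing the probability that
it satisfies a fixed query is \#P-hard already for some conjunctive
queries~\cite{DS12}. One remedy is to restrict the instances. If their
treewidth is bounded, then every query in monadic second-order logic (MSO) can
be evaluated with linearly many arithmetic operations~\cite{ABS15}, and its
\emph{lineage} has linear-size d-DNNFs and polynomial-size OBDDs~\cite{ABS16}.

Amarilli, Bourhis and Senellart~\cite{ABS16} proved two converses on signatures
of arity two. The first gives a non-monotone first-order (FO) query that is
\#P-hard, under randomized reductions, on every constructible family of
unbounded treewidth. The second gives a \ucqneq{} whose OBDDs are
superpolynomial on every such family. Amarilli and Monet~\cite{AM22} later
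showed that, on graphs, this \ucqneq{} also works for the first result. Thus,
on graphs, one very simple monotone query detects unbounded treewidth, both for
probability evaluation and for OBDDs.

The upper bounds hold in any arity, and \cite{ABS16} asks whether the lower
bounds do too. This leads to three questions:
\begin{itemize}
\item Is bounded treewidth still needed to make all \ucqneq{} queries, or all
monotone FO queries, tractable?
\item Is there still one monotone query, say in MSO, that is hard on all
constructible families of unbounded treewidth?
\item Does the dichotomy on OBDD size extend, and does it still agree with the
complexity of probability evaluation?
\end{itemize}

\paragraph*{Contributions}
Our \emph{main result} (Theorem~\ref{thm:main}) answers the first question
negatively, as soon as the arity is three. We build a single constructible
family, of almost linear treewidth, on which all monotone FO queries have
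d-DNNF lineages computable in time $O(N\log N)$. So these queries are nearly as
easy on this family as on treelike instances. The arity is optimal
by~\cite{AM22}. Both conditions on the query are needed for this family, on
which a non-monotone FO query and a monotone MSO query are \#P-hard under
randomized reductions (Proposition~\ref{prp:hard}).

The instances are expanders whose edges are replaced by paths of facts, which
we call wires. A ternary fact needs only two of its elements to continue a
wire, and we sometimes use the third to attach the wire to a shared element,
called a hub. Two pieces of different wires that meet at a hub are isomorphic
to one longer piece of a single wire. We use this to find, in every possible
world, a place where one third of the wires can be cut: each part of a witness
to the query that the cut would destroy has a spare copy at some hub. The cut
leaves an instance of very small pathwidth.

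Our second result (Theorem~\ref{thm:mso}) answers the second question
negatively from arity four on. Each monotone MSO query has linear-size d-DNNFs
and polynomial-size FBDDs on some family of linear treewidth, which here
depends on the query.

Our third result (Theorem~\ref{thm:obdd}) is that the OBDD dichotomy does
extend. For each signature of arity $r\geq2$, a fixed \ucqneq{} needs OBDDs and
structured d-DNNFs of size $2^{\Omega(k^{1/(2r-1)})}$ on every instance of
large enough treewidth~$k$. The two dichotomies therefore part ways for
\ucqneq{} in arity three. We also show that, for structured d-DNNFs and
$r\geq3$, such a query must be disconnected, and that for $r\geq4$ the exponent
of $k$ cannot exceed $1/2$. Table~\ref{tab:summary} gives a summary.

\begin{table}[t]
\centering\small
\caption{Is some fixed query intractable on all treewidth-constructible
families of unbounded treewidth? ``No'' means that each query has a polynomial
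upper bound on some such family.}
\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
Task & Queries & Graphs & Arity $3$ & Arity $\geq4$\\
\midrule
Probability & \ucqneq, monotone FO & yes \cite{AM22} &
 no (Thm.~\ref{thm:main}) & no (Thm.~\ref{thm:main})\\
Probability & monotone MSO & yes \cite{ABS16} & open &
 no (Thm.~\ref{thm:mso})\\
OBDD, d-SDNNF & \ucqneq & yes \cite{ABS16,AMS18} &
 yes (Thm.~\ref{thm:obdd}) & yes (Thm.~\ref{thm:obdd})\\
d-SDNNF & connected \ucqneq & yes \cite{AMS18} &
 no (Prop.~\ref{prp:connected}) & no (Prop.~\ref{prp:connected})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Related work}
The closest earlier example is Proposition~8.9 of~\cite{ABS16}: all
homomorphism-closed queries are easy on complete bipartite directed graphs,
where their minimal matches are single facts. That example does not survive
disequalities. Our cuts are \emph{unfoldings} in the sense of Section~9
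of~\cite{ABS16}. There, one unfolding preserves the query in all possible
worlds, whereas we choose the unfolding according to the world. To pass from
\ucqneq{} to monotone FO, we adapt a locality argument of Atserias, Dawar and
Grohe~\cite{ADG08}, which was developed further by Lopez~\cite{Lopez22}.

The OBDD bound of~\cite{ABS16} was extended to structured d-DNNFs
in~\cite{AMS18}, still in arity two. The general bounds
of~\cite{AMS18,ACMS20} are in terms of the width of a monotone formula and
weaken with its degree; ours is in terms of the instance, with no condition on
degrees. Like these works, we find a set intersection function inside the
lineage and apply the rectangle method of~\cite{PD10,BCMS16}. Mengel and
Vinall-Smeeth~\cite{MV26} recently proved exponential lower bounds on
unstructured d-DNNF lineages for specific instances. Our main result shows
that, for monotone FO queries in arity three, no superpolynomial bound of this
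kind follows from treewidth $N^{1-o(1)}$ alone. It also contrasts with
constraint satisfaction, where bounded arity behaves like arity
two~\cite{Grohe07}.

\medskip
Sections~\ref{sec:prelim} and~\ref{sec:problem} give definitions and known
results. The three theorems are proved in Sections~\ref{sec:probability},
\ref{sec:mso} and~\ref{sec:obdd}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Instances}
A \emph{signature} $\sigma$ is a finite set of relation symbols, and its
\emph{arity} is the largest arity of these symbols. An \emph{instance} $I$ is a
finite set of facts. We write $|I|$ for their number and $\dom(I)$ for the set
of elements occurring in them. Subsets of $I$ are called \emph{subinstances} or
\emph{worlds}. The \emph{Gaifman graph} of $I$ joins two elements when they
occur in a common fact. Distances, balls, the treewidth $\tw(I)$ and the
pathwidth $\pw(I)$ refer to this graph. A \emph{component} of $I$ is the set of
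facts on one connected component of this graph.

The \emph{boundary} of $A\subseteq I$ is $\dom(A)\cap\dom(I\setminus A)$. An
order on the facts of $I$ is a \emph{$k$-order} if the boundary of each prefix
has at most $k$ elements.

\paragraph*{Queries}
Queries are Boolean and constant-free, may use equality, and quantify over
$\dom(I)$. A query $q$ is \emph{monotone} if $I\models q$ implies
$I'\models q$ for all instances $I\subseteq I'$. A \emph{minimal model} of $q$
satisfies $q$ while none of its proper subinstances does.

A \ucqneq{} is a disjunction of existentially quantified conjunctions of
relational atoms and of disequalities between their variables. It is
\emph{connected} if the relational atoms of each disjunct are connected through
shared variables. Every \ucqneq{} is a monotone FO query. Conversely, a
monotone query whose minimal models are nonempty and of bounded size is
equivalent to a \ucqneq, with one disjunct for each isomorphism type of minimal
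model.

\paragraph*{Expanders}
Cohen~\cite{Cohen16}, building on~\cite{MSS15}, constructs in time polynomial
in $n$ a $3$-regular bipartite multigraph $G_n$ with $n$ \emph{left} and $n$
\emph{right} vertices whose nontrivial eigenvalues are at most $2\sqrt2$ in
absolute value. Expanders of bounded degree have linear treewidth~\cite{GM09},
so $\tw(G_n)=\Omega(n)$. By K\H{o}nig's theorem we can partition the edges of
$G_n$ in polynomial time into three perfect matchings, which we call the
\emph{colors}.

\section{Problem Statement}\label{sec:problem}

Fix a query $q$ and a family $\I$ of instances. In \emph{probability
evaluation}, we are given $I\in\I$ and a rational probability for each fact. We
must compute the probability that $q$ holds when the facts are kept
independently with these probabilities. The \emph{lineage} of $q$ on $I$ is the
Boolean function, with one variable per fact, that accepts the worlds
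satisfying~$q$. All bounds are in data complexity, so their constants may
depend on~$q$.

An \emph{FBDD} is a binary decision diagram that reads each variable at most
once on each path. An \emph{OBDD} is an FBDD whose paths all follow one order.
Its \emph{width} is the largest number of nodes reached by the valuations of a
prefix of that order. A \emph{d-DNNF} is a circuit in which negation is applied
only to variables, the inputs of each AND gate depend on disjoint variables,
and the inputs of each OR gate are mutually exclusive. Its probability can be
computed with linearly many arithmetic operations~\cite{Darwiche01}. It is
\emph{structured}, or a \emph{d-SDNNF}, if there is a binary tree with the
variables as leaves (a \emph{v-tree}) such that each AND gate has two inputs
whose variables lie respectively under the two children of some node. A
disjunction of mutually exclusive OBDDs converts in linear time to a d-DNNF,
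and to a d-SDNNF if they share their order.

Following~\cite{ABS16}, a family of unbounded treewidth is
\emph{treewidth-constructible} if a member of treewidth at least $k$ can be
computed in time polynomial in~$k$. The lower bound whose extension we study is
the following. Note that ``the edges do not form a matching'' is a \ucqneq.

\begin{theorem}[{\cite[Theorem~5.1]{AM22}}]\label{thm:am}
On every treewidth-constructible family of graphs of unbounded treewidth,
computing the probability that the kept edges form a matching is \#P-hard under
zero-error randomized polynomial-time (ZPP) reductions.
\end{theorem}

We will also use the upper bound for bounded pathwidth
\cite[Theorem~6.7]{ABS16}. We need to control the variable order and the
dependence on the width, so we recall the standard automata
argument~\cite{Courcelle90,FFG02}. A function is \emph{elementary} if it is
bounded by a tower of exponentials of fixed height.

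\begin{lemma}\label{lem:order}
For every MSO query $q$ there is an elementary function $f_q$ with the
following property. Given an instance $I$ and a $k$-order, we can compute in
time $f_q(k)\cdot|I|$ an OBDD of width at most $f_q(k)$, following that order,
for the lineage of $q$ on~$I$.
\end{lemma}

\begin{proof}
Let $r$ be the arity. Give each element one of $k+r$ names, reusing a name only
after the last fact of its previous owner. Encode a world $J\subseteq I$ as a
word with one letter per fact of~$I$. The letter gives the relation, the names
of the arguments, which arguments occur for the first time in the order, and
one bit telling whether the fact is in~$J$. An element is represented by its
name and the position of its first occurrence. In this way $q$, relativized to
$\dom(J)$, becomes an MSO formula on words. Its size is elementary in $k$, and
its number of quantifier alternations depends only on~$q$. So we can build an
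equivalent deterministic automaton in time elementary in~$k$. Unrolling the
automaton along the word, with the bits left as variables, gives the OBDD.
\end{proof}

\section{Probability Evaluation}\label{sec:probability}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a signature of arity at least~$3$. There is an infinite
treewidth-constructible family $\I$ of $\sigma$-instances with
\[
\tw(I)=\Omega\bigl(|I|/(\log^*|I|)^3\bigr)\qquad\text{for }I\in\I
\]
such that, for every monotone FO query $q$:
\begin{itemize}
\item a d-DNNF for the lineage of $q$ on $I\in\I$ can be computed in time
$O(|I|\log|I|)$;
\item probability evaluation for $q$ on $\I$ takes $O(|I|\log|I|)$ arithmetic
operations, and is in polynomial time.
\end{itemize}
\end{theorem}

It suffices to treat one ternary relation~$R$. For another signature, we encode
$R(x,y,z)$ as $S(x,y,z,\dots,z)$ for some relation $S$ of arity at least three,
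and leave the other relations empty. This preserves the Gaifman graph, and
monotone FO queries on the encoding translate to monotone FO queries on~$R$.

\subsection{The Instance Family}

We first define the paths from which the wires are made. Their facts alternate
in direction, so that a path looks the same on both sides of each shared
element.

\begin{definition}
A \emph{zigzag} of length $m\geq1$ consists of facts $F_1,\dots,F_m$ on $2m+1$
distinct elements: the \emph{joints} $v_0,\dots,v_m$ and the \emph{tags}
$t_1,\dots,t_m$. Each $F_i$ is $R(v_{i-1},v_i,t_i)$ or $R(v_i,v_{i-1},t_i)$,
and the two forms alternate.
\end{definition}

Each joint has the same \emph{position}, $1$ or $2$, in all facts containing
it. Up to isomorphism there are two zigzags of length $2s$. They are
distinguished by the position of the middle joint $v_s$, or equally by the
common position of $v_0$ and $v_{2s}$. Every shorter zigzag is isomorphic to a
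subinstance of one of them. The \emph{halves} of a zigzag of length $2s$ are
$\{F_1,\dots,F_s\}$ and $\{F_{s+1},\dots,F_{2s}\}$.

\begin{definition}\label{def:family}
Let $\ell=\log^*n+2$. We use \emph{columns} $c=1,\dots,2\ell^2$, grouped into
$\ell$ \emph{rounds} of $2\ell$ consecutive columns. Each column has a
\emph{shape} $(s,p)$, and the shapes in each round are, in order,
\[
(1,1),\ (1,2),\ (2,1),\ (2,2),\ \dots,\ (\ell,1),\ (\ell,2).
\]
We call $s$ the \emph{size} of the column. Each column has two elements of its
own, its \emph{left} and \emph{right hubs}.

For each edge $e$ of $G_n$, let $x_{e,0}$ be its left vertex and
$x_{e,2\ell^2}$ its right vertex, and let $x_{e,c}$ be a fresh element for
$0<c<2\ell^2$. For a column $c$ of shape $(s,p)$, the \emph{block} $Z(e,c)$ is
a zigzag of length $2s$ in which:
\begin{itemize}
\item $v_0$ and $v_{2s}$ are the left and right hubs of $c$, in position $p$;
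\item the first tag is $x_{e,c-1}$ and the last tag is $x_{e,c}$;
\item all other elements are fresh.
\end{itemize}
The \emph{wire} of $e$ is the sequence of the facts of
$Z(e,1),\dots,Z(e,2\ell^2)$. The instance $I_n$ is the union of all wires, and
$\I=\{I_n\mid n\geq1\}$.
\end{definition}

For example, a block of shape $(2,1)$ with hubs $h,h'$ and end tags $x,x'$ is
\[
R(h,v_1,x),\quad R(v_2,v_1,t_2),\quad R(v_2,v_3,t_3),\quad R(h',v_3,x').
\]
We name elements by their coordinates in the construction, so that an algorithm
can read the wires, colors and columns off its input.

Each fact has two elements that link it to its predecessor and successor in its
wire, or to a vertex of $G_n$ at the ends of the wire. Its remaining element is
a hub or occurs nowhere else. Seeing each fact as an edge between its two
linking elements, we obtain a subdivision of $G_n$ in the Gaifman graph, which
we call the \emph{skeleton}. Hence $\tw(I_n)=\Omega(n)$. As
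$|I_n|=6n\ell^2(\ell+1)$, the family has the announced treewidth, and it is
treewidth-constructible.

Two further properties follow directly from the definition:
\begin{itemize}
\item[(P1)] Facts that share an element lie in equal or consecutive columns.
\item[(P2)] Only the hubs and the two end tags of a block can occur outside
that block.
\end{itemize}
The purpose of the hubs is the following.

\begin{lemma}\label{lem:reflect}
Let $c$ be a column of shape $(s,p)$ that is neither the first nor the last. If
a world $J$ contains halves of three different blocks of $c$, then it contains,
within column $c$, a zigzag of length $2s$ whose middle joint has position~$p$.
\end{lemma}

\begin{proof}
Two of the three halves contain the same hub. They share no other element,
because their end tags are not vertices of $G_n$. The hub has position $p$ in
both, so their union is the required zigzag.
\end{proof}

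\subsection{Minimal Models}

The minimal models of a \ucqneq{} have bounded size. For monotone FO, the
following weaker property is enough. It is essentially known for sentences
preserved under extensions; see the proof of Theorem~4.3 in~\cite{ADG08}, and
Theorem~6.8 in~\cite{Lopez22}. We adapt that argument to subinstances.

\begin{lemma}\label{lem:minimal}
For every monotone FO query $q$ there is $d\in\mathbb N$ such that each minimal
model of $q$ has at most $d$ components, each of diameter at most~$d$.
\end{lemma}

\begin{proof}
By Gaifman's theorem~\cite{Gaifman82}, $q$ is a Boolean combination of
sentences $\beta_1,\dots,\beta_u$ of the following form. The sentence $\beta_i$
says that $t_i$ elements at pairwise distance more than $2\rho_i$ satisfy
$\psi_i(x)$, where the truth of $\psi_i(x)$ depends only on the substructure
induced by the $\rho_i$-ball of~$x$. We include $\exists x\,(x=x)$ among them
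to account for the empty instance. Let $t=\max_i t_i$ and $\rho=\max_i\rho_i$.

For an instance $J$ and $A\subseteq\dom(J)$, let $J[A]$ consist of the facts of
$J$ having an element within distance $\rho$ of~$A$. All elements of $J[A]$ are
within distance $\rho+1$ of~$A$. The balls of radius at most $\rho$ around
elements of $A$, and the substructures that they induce, are the same in $J$
and in $J[A]$.

Let $M$ be a minimal model. Let $A_i$ be the set of elements that satisfy
$\psi_i$ in \emph{some} subinstance of~$M$. For each $a\in A_i$, choose such a
subinstance $J$ and put $P_{i,a}=J[\{a\}]$. Then $a$ satisfies $\psi_i$ in
$P_{i,a}$. Define
\[
m_0=D_0=0,\qquad m_{j+1}=u(m_j+t),\qquad D_{j+1}=D_j+2\rho+2 .
\]
Let $C_j$ be the set of indices $i$ such that $A_i$ is covered by at most $m_j$
balls of radius $D_j$ in~$M$. These sets increase with $j$, so $C_j=C_{j+1}$
for some $j\leq u$. Fix this $j$, let $A=\bigcup_{i\in C_j}A_i$, and cover $A$
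by at most $um_j$ balls of radius~$D_j$.

For each $i\notin C_j$ in turn, pick $t$ elements of $A_i$, each at distance
more than $D_{j+1}$ from the centers of these balls and from all elements
picked earlier. This is possible because there are at most $m_{j+1}$ points to
avoid and $i\notin C_{j+1}$. Let $P$ be the union of the instances $P_{i,a}$
for the picked pairs $(i,a)$. By the choice of $D_{j+1}$, these instances and
$M[A]$ have pairwise disjoint domains.

We compare the subinstance $M^-=M[A]\cup P$ of $M$ with the disjoint union
$M^+$ of $M$ and a fresh copy of~$P$. If $i\notin C_j$, then $\beta_i$ holds in
both, with witnesses in $P$ or in its copy. If $i\in C_j$, then only elements
of $A$ can satisfy $\psi_i$ in a subinstance of~$M$. So no element of $P$ or of
its copy satisfies $\psi_i$, and
\[
M^-\models\beta_i\iff M[A]\models\beta_i\iff M\models\beta_i
\iff M^+\models\beta_i .
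\]
The middle equivalence uses the fact that two elements are at distance more
than $2\rho_i$ exactly when their $\rho_i$-balls are disjoint.

Now $M^+\models q$ by monotonicity. Hence $M^-\models q$, and $M^-=M$ by
minimality. Thus $\dom(M)$ is covered by at most $m_{u+1}$ balls of radius
$D_{u+1}$. Each ball lies in one component and contains at most $2D_{u+1}+1$
vertices of any shortest path. So we can take $d=m_{u+1}(2D_{u+1}+1)$.
\end{proof}

\subsection{Cutting the Wires}

Fix a monotone FO query $q$ and its constant $d$. Leaving out finitely many
instances, we assume $\ell\geq d+2$, and we write $I=I_n$.

\begin{definition}
Let $c$ be a column and $X$ a set of edges of $G_n$. The instance $I^{c,X}$ is
obtained by replacing, for each $e\in X$, the middle joint of $Z(e,c)$ by two
fresh copies, one in each half. These middle joints and their copies are the
\emph{cut points}. The facts of $I$ and $I^{c,X}$ correspond bijectively, and
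we write $J^{c,X}$ for the image of a world~$J$.

The pair $(c,X)$ is \emph{free} for $J$ if $c$ has size $\ell$, or if $J$
contains no entire half of a block $Z(e,c)$ with $e\in X$.
\end{definition}

A free cut can only affect components of a very simple form.

\begin{lemma}\label{lem:components}
Let $(c,X)$ be free for $J$, with $c$ of size $s$. Let $M$ be a minimal model
of $q$ contained in $J$ or in $J^{c,X}$. Then every component of $M$ that
contains a cut point is a zigzag of length at most $2s-2$. In particular, there
is no such component if $s=1$.
\end{lemma}

\begin{proof}
Let $y\in\dom(M)$ be a cut point, coming from the block $F_1,\dots,F_{2s}$.
Extend a fact of $M$ containing $y$ to a maximal sequence $F_i,\dots,F_j$ of
consecutive facts of this block that are in~$M$. If $M\subseteq J^{c,X}$, we
stay within the half containing~$y$.

Suppose that $i=1$ or $j=2s$. Then the sequence contains an entire half. If
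$s<\ell$, this contradicts freeness. If $s=\ell$, the component of $y$ contains
a hub of~$c$. By (P2), a path starting at $y$ stays in the block until it
reaches a hub or an end tag, which takes at least $s$ steps. The component then
has diameter at least $\ell>d$, a contradiction.

Hence $1<i\leq j<2s$. By (P2) and maximality, the sequence shares no element
with the other facts of~$M$. It is therefore the whole component of~$y$.
\end{proof}

We now show that a suitable free cut does not change the answer to the query.
Note that every world has a free pair $(c,X)$ in which $X$ is a color, because
there are columns of size~$\ell$.

\begin{lemma}\label{lem:cut}
Let $J\subseteq I$. Among the free pairs $(c,X)$ for $J$ in which $X$ is a
color, choose one where $c$ has the smallest size. Then $J\models q$ if and
only if $J^{c,X}\models q$.
\end{lemma}

\begin{proof}
Let $s$ be the size of~$c$. Let $K$ be one of $J$ and $J^{c,X}$, and let $K'$
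be the other. Assume that $K\models q$, and let $M\subseteq K$ be a minimal
model. It suffices to find an isomorphic copy of $M$ in~$K'$.

Let $M$ have $a$ components without cut points and $b$ components with cut
points, so that $a+b\leq d$. The first $a$ components are also subinstances
of~$K'$. If $s=1$, then $b=0$ by Lemma~\ref{lem:components} and we are done.
Assume $s\geq2$.

By the choice of $s$, no column of size $s-1$ forms a free pair with any color.
So in each such column, $J$ contains a half of a block of each of the three
colors. Apply Lemma~\ref{lem:reflect} to the two columns of size $s-1$ in each
round $i\in\{2,\dots,\ell-1\}$. We obtain a subinstance $Y_i\subseteq J$,
within these two columns, that contains both zigzags of length $2s-2$. Hence
$Y_i$ contains a copy of every zigzag of length at most $2s-2$. It has no cut
point, so it is contained in both $K$ and~$K'$.

For $i\neq i'$, the columns of $Y_i$ and those of $Y_{i'}$ differ by at least
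$2\ell-1$. By (P1), their elements are at distance at least $2\ell-2>d$, both
in $I$ and in $I^{c,X}$. So the $Y_i$ have disjoint domains, and each component
of $M$ meets at most one of these domains. At least $\ell-2-a\geq b$ of the
$Y_i$ therefore share no element with the first $a$ components.

By Lemma~\ref{lem:components}, each of the other $b$ components is a zigzag of
length at most $2s-2$. Replace them by copies lying in $b$ different such
instances~$Y_i$. Together with the first $a$ components, this gives a copy of
$M$ in~$K'$.
\end{proof}

It remains to compile the cut instances and to recognize which cut a world
uses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the $6\ell^2$ pairs $(c,X)$ of a column and a color by nondecreasing size
of~$c$. Let $\chi_{c,X}(J)$ be true when $(c,X)$ is the first free pair for $J$
in this list. Let $\varphi_{c,X}$ be the lineage of $q$ on $I^{c,X}$, seen as a
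function of the facts of~$I$. By Lemma~\ref{lem:cut}, the lineage of $q$ on $I$
is
\begin{equation}\label{eq:lineage}
\bigvee_{(c,X)}\bigl(\chi_{c,X}\wedge\varphi_{c,X}\bigr),
\end{equation}
and the disjuncts are mutually exclusive.

Fix $(c,X)$. Since $X$ is a perfect matching, $G_n-X$ is a disjoint union of
cycles, and each vertex carries one part of a cut wire. We order the facts
cycle by cycle. Going around a cycle, we list at each vertex its part of a cut
wire, starting from the vertex, and then the wire leading to the next vertex.
In $I^{c,X}$, the boundary of a prefix can only contain hubs, the first and the
current vertex of the current cycle, and one linking element of the current
wire. This is thus a $(4\ell^2+3)$-order, and Lemma~\ref{lem:order} gives an
OBDD for $\varphi_{c,X}$ of width at most $f_q(4\ell^2+3)$.

Every half of every block is consecutive in this order. So $\chi_{c,X}$ has an
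OBDD of width at most $2^{6\ell^2+1}$ in the same order. It remembers which
pairs are already known not to be free, and whether all facts read in the
current half were present. The product of the two OBDDs computes the disjunct
for $(c,X)$.

We thus obtain a d-DNNF for~\eqref{eq:lineage} in time $g_q(\ell)\cdot|I|$,
where $g_q$ is elementary. Since $\ell=\log^*n+2$, we have
$g_q(\ell)=O(\log n)$. This proves the first claim, and evaluating the d-DNNF
proves the second.
\end{proof}

The same proof allows the factor $\log|I|$ to be replaced by any fixed iterate
of the logarithm.

\subsection{Hypotheses on the Query}

The family $\I$ becomes hard if we drop monotonicity, or if we replace FO by
MSO.

\begin{proposition}\label{prp:hard}
Probability evaluation on $\I$ is \#P-hard under ZPP reductions for:
\begin{itemize}
\item[(a)] the FO query ``some element occurs in exactly two or exactly three
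facts'';
\item[(b)] the monotone MSO query ``some fact has two distinct elements that
are connected by a path in the Gaifman graph of the other facts''.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases we reserve at most eight wires of one color, and let $G'_n$ be
$G_n$ without their end vertices. We define a subdivision $L_n$ of $G'_n$ whose
edges are facts of~$I_n$. The graphs $L_n$ form a treewidth-constructible
family of unbounded treewidth, and we reduce from the problem of
Theorem~\ref{thm:am} on it. The edges of $L_n$ keep their input probabilities.
Other facts have probability $0$ unless stated otherwise.

For (a), reserve eight wires and let $L_n$ be the part of the skeleton that
subdivides $G'_n$. Give probability $1$ to the first fact of each block in four
reserved wires, and to the last fact of each block in the other four. Every hub
then occurs in at least four present facts. The vertices of $L_n$ occur in at
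most three, and all other elements in at most one. So the query fails exactly
when the kept edges of $L_n$ form a matching.

The query in (b) says that the incidence graph between facts and elements has a
cycle. Reserve one wire and give probability $1$ to all its facts. In the wires
of $G'_n$, give probability $1$ to the facts that have no hub. Let $L_n$ be the
skeleton of these wires with these facts contracted. In the incidence graph,
the reserved wire is a tree containing all hubs, and the hub-free facts of each
block of $G'_n$, if there are any, form a tree. These trees are disjoint, and
contracting them does not affect acyclicity. Each kept edge $ab$ of $L_n$ is
then a node adjacent to $a$, to $b$, and to the contracted reserved wire. This
graph is acyclic exactly when the kept edges form a matching.
\end{proof}

\section{Monotone MSO Queries}\label{sec:mso}

In arity two, a single monotone MSO query is hard on all constructible families
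of unbounded treewidth~\cite[Section~4]{ABS16}. From arity four on, every such
query has a tractable family. The argument is simpler than before, because a
fact of a wire now has room for an entire edge of a model of the query.

\begin{theorem}\label{thm:mso}
Let $\sigma$ have arity at least $4$, and let $q$ be a monotone MSO query.
There is an infinite treewidth-constructible family $\I_q$ with
$\tw(I)=\Omega(|I|)$ on which we can compute a d-DNNF for the lineage of $q$ in
linear time, and an FBDD in polynomial time.
\end{theorem}

As before, we may assume that $\sigma$ is a single relation $S$ of arity four.
For a bipartite multigraph $H$, let $\widehat H$ be the instance with one fact
$S(a,b,y_e,z_e)$ for each edge $e$ from a left vertex $a$ to a right vertex
$b$, where $y_e$ and $z_e$ are fresh.

\begin{proof}
If $q$ fails on every $\widehat{G_n}$, then its lineage on these instances is
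constantly false, and we take them as the family.

Otherwise, fix $H$ with $\widehat H\models q$, and let $a_1b_1,\dots,a_mb_m$ be
its edges. We take its vertices disjoint from those of $G_n$. Replace each edge
of $G_n$ by a path $x_0,\dots,x_{2m-1}$ from its left to its right vertex, with
fresh inner vertices. For each such path, create the facts
\[
S(a_i,b_i,x_{2i-2},x_{2i-1})\quad(1\leq i\leq m),\qquad
S(y,z,x_{2i-1},x_{2i})\quad(1\leq i<m),
\]
where $y$ and $z$ are fresh each time. A fact of the first kind has
\emph{label}~$i$. The resulting instance $I$ has $O(n)$ facts and treewidth
$\Omega(n)$.

Facts with different labels share no element outside $V(H)$. So a world in
which every label occurs contains a copy of $\widehat H$, and satisfies~$q$. On
the other hand, deleting the facts with label $i$ breaks every path. Listing
the remaining facts vertex by vertex of $G_n$, and outward along each of the
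three pieces of path at that vertex, gives a $(|V(H)|+2)$-order. By
Lemma~\ref{lem:order}, a constant-width OBDD $O_i$ decides $q$ on the worlds
without label~$i$.

The lineage is the disjunction of the condition ``every label occurs'' and, for
each $i$, of the condition ``$i$ is the first missing label and $O_i$
accepts''. These conditions are mutually exclusive. Each has a constant-width
OBDD, since the set of labels seen can be tracked in any order. This gives the
d-DNNF.

For the FBDD, for $i=1,\dots,m$ in turn, read the facts with label $i$ until
one is present, and stop if none is. This is a decision tree with $O(n^m)$
nodes. At a leaf where all labels were found, accept. At a leaf where label $i$
is missing, continue with $O_i$ restricted by the values already read.
\end{proof}

\section{OBDD Size Bounds}\label{sec:obdd}

The circuit~\eqref{eq:lineage} is a disjunction of a few OBDDs with different
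orders. We now show that, for a suitable \ucqneq, no single order or v-tree can
work on any instance of large treewidth. We then give two limits on
strengthening this bound.

\subsection{A Dichotomy in Every Arity}

\begin{theorem}\label{thm:obdd}
For every signature $\sigma$ of arity $r\geq2$, there are a \ucqneq{}
$q_\sigma$ and constants $\delta>0$ and $k_0$ such that, for every
$\sigma$-instance $I$ and every $k\geq k_0$:
\begin{itemize}
\item if $\pw(I)\geq k$, every OBDD for the lineage of $q_\sigma$ on $I$ has
width at least $2^{\delta k^{1/(2r-1)}}$;
\item if $\tw(I)\geq k$, every d-SDNNF for this lineage has size at least
$2^{\delta k^{1/(2r-1)}}$.
\end{itemize}
\end{theorem}

MSO queries have polynomial-size OBDDs on bounded-treewidth instances of any
arity \cite[Theorem~6.5]{ABS16}. We thus obtain the dichotomy of
\cite[Theorem~8.1]{ABS16} on all signatures, with a size condition that depends
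on the arity.

\begin{corollary}
Let $\mathcal F$ be a family of instances on a signature $\sigma$ of arity
$r\geq2$. Assume that, whenever $\mathcal F$ has a member of treewidth at least
$k$, it has such a member of size $O(2^{k^{1/(2r)}})$. If $\mathcal F$ has
bounded treewidth, then all MSO queries have polynomial-size OBDDs
on~$\mathcal F$. Otherwise, $q_\sigma$ has no polynomial-width OBDDs
on~$\mathcal F$.
\end{corollary}

In arity two, it suffices to ask whether two edges meet. In higher arity, many
facts may meet at a few common elements, which the query has to ignore. We
describe this situation as follows.

\begin{definition}
A \emph{$(j,t)$-flower} in an instance consists of a set $K$ of $j$ elements,
its \emph{core}, and $t$ pairs of distinct facts, such that:
\begin{itemize}
\item the domain of each pair contains $K$, and these $t$ domains are pairwise
disjoint outside $K$;
\item the two facts of each pair share an element outside $K$.
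\end{itemize}
\end{definition}

The right core size depends on the instance and on the variable order. We
therefore use the length of a path as a switch that selects it. Let
\[
\lambda_{2r-2}=2,\qquad
\lambda_{j-1}=2r^2(\lambda_j+1)\quad(1\leq j\leq 2r-2),\qquad t=\lambda_0 .
\]
For $0\leq j\leq2r-2$, let $q_j$ say that the Gaifman graph has a simple path
with $\lambda_j$ vertices and that the instance has a $(j,t)$-flower. Define
$q_\sigma=\bigvee_j q_j$. This query is monotone and its minimal models have
bounded size, so it is a \ucqneq.

\begin{lemma}\label{lem:intersection}
Assume that the Gaifman graph of $I$ has a simple path with $\lambda_0$
vertices, and that $A\subseteq I$ has a boundary of size $w$, with $w$ large
enough in terms of~$r$. Then we can fix the values of some facts so that the
lineage of $q_\sigma$ becomes $\bigvee_{i=1}^m(F_i\wedge F'_i)$, where the
$F_i\in A$ and $F'_i\in I\setminus A$ are distinct and
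$m=\Omega(w^{1/(2r-1)})$.
\end{lemma}

\begin{proof}
For each $v$ in the boundary, choose facts $F_v\in A$ and
$F'_v\in I\setminus A$ containing~$v$. Let $D_v=\dom(\{F_v,F'_v\})$. This set
contains $v$ and has at most $2r-1$ elements, so there are at least $w/(2r-1)$
distinct sets~$D_v$. By the sunflower lemma~\cite{ER60}, among more than
$h!(p-1)^h$ distinct sets of size $h$ there are $p$ whose pairwise
intersections are all equal. Applying it to the most frequent size, we keep
$\Omega(w^{1/(2r-1)})$ elements $v$ whose sets $D_v$ pairwise intersect in one
set~$C$. We discard those with $v\in C$. Then $j=|C|$ is at most $2r-2$. Call
$D_v\setminus C$ the \emph{petal} of~$v$.

Let $P\subseteq I$ consist of at most $\lambda_j-1$ facts that witness a simple
path with $\lambda_j$ vertices. Discard the boundedly many $v$ whose petal
meets $\dom(P)$. The remaining facts $F_v,F'_v$ are all distinct and are not
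in~$P$. Fix the facts of $P$ to be present, leave the remaining $F_v,F'_v$ as
variables, and fix all other facts to be absent. Let $J$ be any resulting
world. We evaluate each $q_i$ on~$J$.

\emph{Case $i<j$.} The set $Y=\dom(P)\cup C$ has fewer than $r(\lambda_j+1)$
elements. After deleting $Y$, each component of the Gaifman graph of $J$ lies
in a petal. So the number of vertices of a simple path is at most
\[
|Y|+(|Y|+1)(2r-1)<2r(|Y|+1)\leq\lambda_{j-1}\leq\lambda_i ,
\]
and $q_i$ is false.

\emph{Case $i>j$.} Different pairs of a flower use different facts, since each
fact contains a non-core element of its own pair. So each core element of an
$(i,t)$-flower occurs in at least $t$ facts. An element outside $C$ occurs in
at most $\max(2,|P|)<t$ facts of~$J$. The core would thus be contained in $C$,
and $q_i$ is false.

\emph{Case $i=j$.} The path condition holds thanks to~$P$. By the previous
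argument, the core of a $(j,t)$-flower must be~$C$. Two facts of $J$ that share
an element outside $C$ are either both in $P$, or form a pair $F_v,F'_v$. Let
$\mu$ be the largest number of pairs in a flower with core $C$ within $P$, or
$0$ if there is none. Then $\mu\leq|P|<t$. The petals are disjoint from each
other and from $\dom(P)$. Hence $q_j$ holds exactly when at least $t-\mu$ of
the pairs $F_v,F'_v$ are entirely in~$J$.

Finally, fix $t-\mu-1$ of these pairs to be present. The lineage now says that
one of the other pairs is entirely present.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obdd}]
A graph with no simple path on $\lambda_0$ vertices has pathwidth less than
$\lambda_0$: take as bags the root-to-leaf paths of a depth-first search
forest, in order. So for $k_0\geq\lambda_0$, the path required by
Lemma~\ref{lem:intersection} exists in both cases.

Consider an OBDD, and let $w$ be the largest boundary size of a prefix of its
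order. Form a bag for each fact, consisting of its elements and of the boundary
of the prefix that ends with it. This is a path decomposition, so $w\geq k-r$.
Apply Lemma~\ref{lem:intersection} to a prefix with boundary size~$w$. The
$2^m$ valuations of $F_1,\dots,F_m$ leave different functions of
$F'_1,\dots,F'_m$, so the width is at least~$2^m$.

Consider now a d-SDNNF $D$ with a v-tree over all facts. Each edge of the
v-tree splits the facts into two sets $A$ and $I\setminus A$, and so has a
boundary. Label each leaf by the elements of its fact, and each inner node by
the union of the boundaries of its at most three edges. This is a tree
decomposition, so for $k\geq r$ some edge has a boundary of size at least
$k/3$. By~\cite{PD10,BCMS16}, the satisfying valuations of $D$ are a disjoint
union of at most $|D|$ rectangles for the partition $(A,I\setminus A)$ of that
edge. So the matrix of the lineage for this partition has rank at most~$|D|$.
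By Lemma~\ref{lem:intersection}, it has a submatrix equal to the all-ones
matrix minus
$\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)^{\otimes m}$. This
Kronecker power is invertible, so $|D|\geq2^m-1$.
\end{proof}

\subsection{Limits of the Lower Bound}

\paragraph*{Connected queries}
The query $q_\sigma$ is disconnected, since the path need not meet the flower.
In arity two, connected queries suffice for d-SDNNF lower bounds that are
exponential in a power of the treewidth, namely the \emph{intricate}
queries~\cite[Theorem~33]{AMS18}. No connected \ucqneq{} has this property in
higher arity.

\begin{proposition}\label{prp:connected}
On the family $\I$ of Theorem~\ref{thm:main}, the lineage of every connected
\ucqneq{} has a d-SDNNF of size $O(|I|^3\log|I|)$.
\end{proposition}

\begin{proof}
Let $q$ be the query, and assume again that $\ell\geq d+2$. Let $s\leq\ell$ be
least such that $s=\ell$ or some zigzag of length $2s$ satisfies~$q$. By
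monotonicity, no zigzag of length at most $2s-2$ satisfies~$q$. Choose a column
$c$ of shape $(s,p)$ in the second round. If $s<\ell$, we take for $p$ the
position of the middle joint of a zigzag of length $2s$ that satisfies~$q$.

For a world $J$, let $E(J)$ be the set of edges $e$ such that $J$ contains a
half of $Z(e,c)$. If $s=\ell$, let $E(J)=\emptyset$ instead. When
$|E(J)|\geq3$, we have $J\models q$ by Lemma~\ref{lem:reflect}. Otherwise let
$X$ be the complement of $E(J)$, so that $(c,X)$ is free for~$J$. The minimal
models of $q$ are connected, so by Lemma~\ref{lem:components} those within $J$
or $J^{c,X}$ contain no cut point. Hence $J\models q$ if and only if
$J^{c,X}\models q$.

Split every wire at the middle of column~$c$. List the facts vertex by vertex
of $G_n$, going outward along each of the three parts at that vertex. This one
order is a $(4\ell^2+4)$-order of $I^{c,X}$ for every $X$ that omits at most
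two edges. In this order, the condition $|E(J)|\geq3$ has a constant-width
OBDD, and so does each condition $E(J)=E_0$ with $|E_0|\leq2$. By
Lemma~\ref{lem:order}, the lineage is a disjunction of $O(n^2)$ mutually
exclusive OBDDs of size $O(|I|\log|I|)$, all with the same order.
\end{proof}

\paragraph*{The exponent}
From arity four on, no choice of \ucqneq{} gives a bound of $2^{\Omega(k)}$ in
Theorem~\ref{thm:obdd}.

\begin{proposition}
Let $\sigma$ have arity at least~$4$. For every \ucqneq{} $q$, there are
instances of arbitrarily large treewidth $k$ on which the lineage of $q$ has an
OBDD of size $2^{O(\sqrt k\log k)}$.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:mso}. Suppose that $q$ fails on
$\widehat T$ for every forest $T$ with a bipartition into left and right
vertices. Then $q$ fails on $\widehat H$ for every bipartite graph $H$ whose
girth exceeds the number of atoms of~$q$. These instances have unbounded
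treewidth and a constant lineage.

Otherwise, fix such a forest $T$, with $h$ vertices, for which
$\widehat T\models q$. Let $m$ be a multiple of $3$ and $n=m^2/3$. Choose a
bijection $e\mapsto a_eb_e$ from the edges of $G_n$ to those of a disjoint copy
of $K_{m,m}$. Let $I$ have one fact $S(a_e,b_e,u,w)$ for each edge $e=uw$ of
$G_n$, left vertices being written first. Its treewidth is $k=\Theta(m^2)$.

A world with more than $6mh$ facts has more than $2mh$ facts of one color. The
corresponding subgraph of $K_{m,m}$ has a subgraph of minimum degree more than
$h$, into which $T$ embeds greedily with its sides preserved. As a color is a
matching of $G_n$, the world contains a copy of $\widehat T$ and satisfies~$q$.
So we can use a decision tree that reads the $m^2$ facts in a fixed order and
stops early once more than $6mh$ are present. It has size $2^{O(m\log m)}$.
\end{proof}

\section{Conclusion}

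From arity three on, bounded treewidth is not necessary for tractable
probability evaluation of monotone FO queries: on one constructible family of
almost linear treewidth, they all have d-DNNFs of almost linear size. It
remains necessary for polynomial-size OBDDs and d-SDNNFs on constructible
families, already for a fixed \ucqneq. Our counterexamples rely on
monotonicity, so they do not exclude an extension of the first dichotomy
of~\cite{ABS16} by a non-monotone FO query.

Two boundaries are left open. The first is whether, in arity three, one
monotone MSO query is hard on all constructible families of unbounded
treewidth; the cycle query of Proposition~\ref{prp:hard} is a candidate. The
second is whether Theorem~\ref{thm:main} can hold with treewidth $\Omega(|I|)$.
Our construction needs wires of unbounded length to serve all queries at once.

\end{document}
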